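# Local Search for Min-Sum Submodular Cover Has Locality Gap $4-\Theta(n^{-2/3})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well local search solves the Min-Sum Submodular Cover problem. Hellerstein, Lidbetter and Witter [ISAAC, 2022] showed that moving one element at a time gives a $(4+\epsilon)$-approximation in time $O(n^3\log(n/\epsilon))$ when the utility function is second-order supermodular, and asked whether this assumption is needed. We remove both the assumption and the $\epsilon$. For every monotone submodular utility, local search reaches ratio $4-\Omega(n^{-2/3})$ in time $O(n^3\log n)$, or $O(n^2\log n)$ with randomization. A matching construction shows that the worst local optimum has ratio $4-\Theta(n^{-2/3})$. For unit costs the ratio is $4-\Theta(1/\log^2 n)$, and no algorithm making $2^{\sqrt n}$ value queries improves the order of the second term. Finally, every local optimum approximates all $L_p$ versions of the objective at once, each with the best constant achievable in polynomial time unless P = NP.

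## 1 Introduction

An instance of Min-Sum Submodular Cover consists of costs $c_1,\dots,c_n>0$ and a monotone submodular utility function $u:2^{[n]}\to\mathbb R_{\ge0}$, given by a value oracle. Write $c(S)=\sum_{i\in S}c_i$. We seek a permutation $\pi$ of $[n]$ minimizing

$$F(\pi)=\sum_{j=1}^n c(L_j)\,\bigl(u(L_j)-u(L_{j-1})\bigr),\tag{1}$$

where $L_j$ is the set of the first $j$ elements of $\pi$. The greedy algorithm is a 4-approximation [11]. No smaller constant is achievable in polynomial time unless P = NP, even for Min-Sum Set Cover, where $u$ is a coverage function and all costs are 1 [3].

We study the local search that repeatedly moves one element to a better position. Its *locality gap* is the worst approximation ratio of a permutation that no such move improves. Munagala, Babu, Motwani and Widom [8] proved a $(4+\epsilon)$ guarantee for Pipelined Set Cover, the case of coverage functions with arbitrary costs.

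The closest earlier work is by Hellerstein, Lidbetter and Witter [6]. They extended the linear programming analysis of [8] to submodular utilities that are also *second-order supermodular* [7]. For these utilities, they showed that local optima are 4-approximate and that ratio $4+\epsilon$ is reached in time $O(n^3\log(n/\epsilon))$. They left general submodular utilities open.

**$L_p$ objectives.** For $p\ge1$, let $F_p$ be the objective (1) with $c(L_j)^p$ in place of $c(L_j)$. Then $F_p^{1/p}$ is the $L_p$ norm of the time at which utility is collected. Golovin, Gupta, Kumar and Tangwongsan [5] showed that greedy approximates this norm within $O(p)$. For Min-Sum Set Cover, Bansal, Batra, Farhadi and Tetali [1] showed that greedy achieves $(p+1)^{1+1/p}$ for every $p$, and that any smaller constant is NP-hard to achieve.

**Our Contributions.** The following results hold for the class of all monotone submodular utilities.

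- Local search reaches ratio $4-1/(8n^{2/3})$ in time $O(n^3\log n)$, which answers the question of [6]. Choosing the element to move at random reduces the time to $O(n^2\log n)$.
- The locality gap is $4-\Theta(n^{-2/3})$. The worst-case ratio of greedy is also $4-\Theta(n^{-2/3})$.
- For unit costs, the locality gap is $4-\Theta(1/\log^2 n)$. So is the best ratio achievable with polynomially many queries, and local search attains a ratio of this form in the times above.
- Every local optimum of $F$ approximates the $L_p$ norm within $(p+1)^{1+1/p}$, for all $p\ge1$ and arbitrary costs.

By the hardness result of [3], any polynomial-time gain over 4 must vanish as $n$ grows, unless P = NP. We know of no earlier result that determines this gain. We do not match the constants inside the $\Theta$ terms. For arbitrary costs, we leave open whether another algorithm can gain more than order $n^{-2/3}$.

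## 2 Preliminaries

Write $u(i\mid S)=u(S\cup\{i\})-u(S)$ and $z^+=\max\{z,0\}$. We assume only that $u(\emptyset)=0$ and that $u$ is monotone and submodular, so $u(i\mid S)\ge u(i\mid S')\ge0$ whenever $S\subseteq S'$. As in [6], oracle calls and arithmetic operations take constant time. The minima of $F$ and $F_p$ are denoted by $\mathrm{OPT}$ and $\mathrm{OPT}_p$.

**Definition 1 (Moves and Gains).** A *move* of element $i$ deletes $i$ from $\pi$ and reinserts it at any position, possibly the same one. The *gain* $g_i\ge0$ is the largest decrease in $F$ obtainable by a move of $i$. We set $G=\sum_i g_i$ and call $\pi$ *locally optimal* if $G=0$.

We interpret costs as processing times. For real $s\ge0$, let $L(s)$ be the longest prefix of $\pi$ of cost at most $s$. The *residual* of $\pi$ is

$$R(s)=u([n])-u(L(s)).$$

It is non-increasing and vanishes for $s\ge c([n])$. The utility added by the $j$th element is counted in $R(s)$ exactly when $s<c(L_j)$. Hence

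$$F(\pi)=\int_0^\infty R(s)\,ds,\qquad F_p(\pi)=\int_0^\infty ps^{p-1}R(s)\,ds.$$

Finally, let $c_{\min}=\min_i c_i$ and $\kappa=c([n])/c_{\min}$, and put

$$\delta=\max\left\{\frac1{7n^{2/3}},\ \frac1{(1+3\ln\kappa)^2}\right\}\le1.$$

For unit costs, $\kappa=n$.

## 3 Local Search for Arbitrary Monotone Submodular Utilities

With the rule BEST, Algorithm 1 is the local search of [6, 8], with the initialization of [6]. The rule RANDOM examines only one element per round.

```
Algorithm 1: Local search
Input: utility u, costs c, a rule (BEST or RANDOM), number of rounds k
  π ← the elements in non-decreasing order of cost
  repeat k times
      BEST:   i ← an element of largest gain
      RANDOM: i ← a uniformly random element
      move i to a position that minimizes the objective
  return π
```

We prove three upper bounds.

**Theorem 2.** Every locally optimal permutation is a $(4-\delta)$-approximation.

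**Theorem 3.** Let $k=\lceil 9n\ln(4n)\rceil$. With BEST, Algorithm 1 returns a $(4-\frac78\delta)$-approximation in time $O(n^3\log n)$. With RANDOM, it runs in time $O(n^2\log n)$ and achieves this ratio both in expectation and with probability at least $1-1/n$.

**Theorem 4.** Let $1\le q\le p$. If no move decreases $F_q(\pi)$, then $F_p(\pi)\le(p+1)^{p+1}\mathrm{OPT}_p$. Moreover, for $0<\epsilon<1$, Algorithm 1 with objective $F_p$ and rule BEST reaches ratio $(p+1)^{p+1}+\epsilon$ for $F_p$ within $\lceil(p+1)n\ln(n^p/\epsilon)\rceil$ rounds.

Like [6, 8], we analyze only moves that bring an element forward. Those papers divide the utility among pairs of elements, and second-order supermodularity is used to control this division. We instead sum over many moves before applying submodularity. The basic step stretches the optimal schedule by a factor of two, an idea from the histogram argument of Feige, Lovász and Tetali [3]. To get below 4, we stretch its early and late parts by different factors.

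### 3.1 Proof of Theorem 2: $(4-\delta)$-approximation

Fix any permutation $\pi$, not necessarily locally optimal, and write $F=F(\pi)$. Rename the elements so that $1,\dots,n$ is optimal. Set $\tau_i=c([i])$ and $w_i=u(i\mid[i-1])$, with $\tau_0=0$. The optimal permutation has residual $R^*(t)=\sum_{i:\tau_i>t}w_i$.

Let $X_i$ be uniform on $[\tau_{i-1},\tau_i]$. Such random points are familiar from scheduling [4]. Define

$$y_i(t)=\Pr[X_i\le t],\qquad P(t)=\sum_iw_i(1-y_i(t)),\qquad Q=\sum_ic_iw_i.$$

Then $P$ is non-increasing, $P\le R^*$, and

$$M:=\int_0^\infty P(t)\,dt=\sum_iw_i\,\mathbb E X_i=\mathrm{OPT}-Q/2.\tag{2}$$

The intervals $[\tau_{i-1},\tau_i]$ have lengths $c_i$ and disjoint interiors. Thus every measurable $f\ge0$ satisfies

$$\mathbb E\sum_ic_if(X_i)\le\int_0^\infty f(t)\,dt.\tag{3}$$

Submodularity enters through the following observation.

**Observation 5.** For all $S\subseteq[n]$ and $s\ge0$,

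$$\sum_{i\in S}u(i\mid L(s))\ge R(s)-\sum_{i\notin S}w_i.$$

Consequently, $D(t,s):=\sum_iy_i(t)\,u(i\mid L(s))$ is at least $(R(s)-P(t))^+$.

*Proof.* By submodularity and monotonicity, the left side is at least $u(S)-u(L(s))$. Also,

$$u(S)=\sum_{i\in S}u(i\mid S\cap[i-1])\ge\sum_{i\in S}w_i=u([n])-\sum_{i\notin S}w_i.$$

This proves the first claim. For the second, take expectations with $S=\{i:X_i\le t\}$ and note that $D\ge0$. ∎

**Lemma 6.** For every element $i$ and every $a\ge0$,

$$\int_a^\infty u(i\mid L(s))\,ds\le c_iR(a)+g_i.\tag{4}$$

*Proof.* If $i\notin L(a)$, obtain $\tilde\pi$ by moving $i$ directly after $L(a)$. Otherwise let $\tilde\pi=\pi$. In both cases, $L(s)$ is a prefix of $\tilde\pi$ for $s\le a$. For $s\ge a$, the set $L(s)\cup\{i\}$ is a prefix of $\tilde\pi$ of cost at most $s+c_i$. The residual $\tilde R$ of $\tilde\pi$ therefore satisfies

$$\begin{aligned}\tilde R(s)&\le R(\min\{s,a\})&&(s\ge0),\\ \tilde R(s+c_i)&\le R(s)-u(i\mid L(s))&&(s\ge a).\end{aligned}\tag{5}$$

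Integrate $\tilde R$, using the first bound on $[0,a+c_i)$ and the second afterwards. This gives

$$F-g_i\le F(\tilde\pi)\le F+c_iR(a)-\int_a^\infty u(i\mid L(s))\,ds.\qquad∎$$

Now choose any times $a_1,\dots,a_n\ge0$ and sum (4) over $i$ with $a=a_i$. At each time $s$, apply Observation 5 to $S=\{i:a_i\le s\}$. We obtain

$$F-G\le\sum_i\bigl(w_ia_i+c_iR(a_i)\bigr).\tag{6}$$

With $a_i=2X_i$, equations (2) and (3) give $F-G\le2M+F/2$. So $F\le4\,\mathrm{OPT}+2G$, which already removes second-order supermodularity from the guarantee of [6].

To improve on 4, we consider

$$H=\sup_{T>0}\,T\,\bigl(R(3T)-P(T)\bigr)^+.$$

This is finite because $R$ is bounded and has bounded support. The next lemma gives a gain when $H$ is large, and the one after it gives a gain when $H$ is small.

**Lemma 7.** For every $\theta\ge1$,

$$F+(\theta-1/\theta)H\le(2+\theta+1/\theta)M+(1+\theta)G.$$

*Proof.* Put $\alpha=1+1/\theta$ and $\beta=1+\theta$, so $\alpha\le2\le\beta$. Fix $T>0$. Let $a(t)$ be the continuous function with $a(0)=0$, slope $\alpha$ on $[0,T]$, and slope $\beta$ afterwards. Let $b$ be its inverse. Set $\omega(t)=\beta$ for $t\le T$ and $\omega(t)=\alpha$ for $t>T$. For $t\ne T$,

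$$\omega(t)a'(t)=\alpha\beta,\qquad \omega(t)/a'(t)=\omega(t)-1.\tag{7}$$

Apply (4) to element $i$ at time $a(X_i)$, multiply by $\omega(X_i)$, sum over $i$, and take expectations. By (3) and (7), the right side is at most

$$\beta G+\int_0^\infty\omega(t)R(a(t))\,dt=\beta G+\int_0^\infty\omega(b(s))R(s)\,ds-F.\tag{8}$$

The left side equals

$$\int_0^\infty\sum_i\mathbb E\bigl[\omega(X_i)\mathbf 1\{X_i\le b(s)\}\bigr]\,u(i\mid L(s))\,ds.$$

Its integrand is $\beta D(b(s),s)$ for $s\le\alpha T$, and $\alpha D(b(s),s)+(\beta-\alpha)D(T,s)$ for $s>\alpha T$. Keep the term $D(T,s)$ only for $s\in[2T,3T]$ and apply Observation 5. The left side is then at least

$$\int_0^\infty\omega(b(s))\bigl(R(s)-P(b(s))\bigr)ds+(\beta-\alpha)\,T\bigl(R(3T)-P(T)\bigr)^+.$$

By (7), $\int_0^\infty\omega(b(s))P(b(s))\,ds=\alpha\beta M$. Comparison with (8) yields

$$F+(\beta-\alpha)\,T\bigl(R(3T)-P(T)\bigr)^+\le\alpha\beta M+\beta G.$$

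Taking the supremum over $T$ proves the lemma. ∎

**Lemma 8.** We have

$$F-G\le\tfrac72M+\sqrt{12nHQ}\qquad\text{and}\qquad F\le3\,\mathrm{OPT}+3H\ln\kappa.$$

*Proof.* The definition of $H$ gives $R(a)\le P(a/3)+3H/a$ for $a>0$. Use (6) with $a_i=2X_i+b_i$, for constants $b_i>0$. Then $R(a_i)\le P(2X_i/3)+3H/b_i$. Taking expectations and using (2) and (3),

$$F-G\le2M+\tfrac32M+\sum_i\left(w_ib_i+\frac{3Hc_i}{b_i}\right).$$

The infimum of the $i$th summand over $b_i>0$ is $\sqrt{12Hc_iw_i}$. The first claim follows by Cauchy–Schwarz.

For $T<c_{\min}$ we have $R(3T)\le u([n])=R^*(T)$. For $T\ge c_{\min}$ we have $R(3T)\le R^*(T)+H/T$. Substituting these bounds in $F=3\int_0^{\tau_n}R(3T)\,dT$ proves the second claim. ∎

**Proposition 9.** Every permutation satisfies $F\le(4-\delta)\,\mathrm{OPT}+3G$.

*Proof.* If $\mathrm{OPT}=0$, then $u$ is identically zero and there is nothing to prove. Otherwise scale $u$ so that $\mathrm{OPT}=1$, and set $\Delta=4-F+3G$. We must show that $\Delta\ge\delta$.

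If $H>1$, Lemma 7 with $\theta=2$ gives $F-3G\le\frac92-\frac32=3$. Hence $\Delta\ge1\ge\delta$.

Suppose $H\le1$, and take $\theta=1+H$. Since $M=1-Q/2\le1$, Lemma 7 gives

$$F-3G\le4M+\frac{H^2}{1+H}-\frac{H^2(2+H)}{1+H}=4-2Q-H^2.$$

Thus $\Delta\ge H^2+2Q$. In particular $H\le\sqrt\Delta$, and the AM–GM inequality for $H^2,Q,Q$ gives $HQ\le(\Delta/3)^{3/2}$.

Assume that $\Delta<1/(7n^{2/3})$. Then $12nHQ<12/21^{3/2}<1/8$, and the first bound of Lemma 8 gives

$$\frac{27}{7}<4-\Delta\le F-G<\frac72+\frac1{\sqrt8}.$$

This is impossible because $(5/14)^2>1/8$. So $\Delta\ge1/(7n^{2/3})$.

Finally, we may assume $\Delta<1$. The second bound of Lemma 8 gives

$$1-\sqrt\Delta\le1-\Delta\le F-3\le3\sqrt\Delta\,\ln\kappa.$$

Therefore $\Delta\ge(1+3\ln\kappa)^{-2}$. ∎

*Proof of Theorem 2.* Apply Proposition 9 with $G=0$. ∎

The analysis also covers the greedy algorithm, which repeatedly appends an element with the largest ratio of marginal utility to cost.

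**Corollary 10.** Every greedy permutation satisfies (4) with $0$ in place of $g_i$, and is a $(4-\delta)$-approximation.

*Proof.* The greedy rule gives

$$\bigl(c(L_j)-c(L_{j-1})\bigr)\,u(i\mid L_{j-1})\le c_i\bigl(u(L_j)-u(L_{j-1})\bigr).$$

Summing over $j>|L(a)|$ proves the first claim. The proof of Proposition 9 uses the gains only as non-negative numbers satisfying (4), so it applies with $G=0$. ∎

### 3.2 Proof of Theorem 3: running time

The first fact is due to [6] for $p=1$. We include a proof for all $p$.

**Fact 11.** A non-decreasing cost permutation satisfies $F_p\le n^p\,\mathrm{OPT}_p$.

*Proof.* The elements of cost at most $t$ form a prefix of total cost at most $nt$. This prefix contains every set of cost at most $t$. Hence $R(nt)$ is at most the residual at time $t$ of any other permutation. Multiply by $pt^{p-1}$ and integrate. ∎

The second fact adapts the geometric convergence argument of [8].

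**Fact 12.** Suppose that $\mu\ge1$ and that every permutation satisfies $F\le\rho\,\mathrm{OPT}+\mu G$. Let $\Phi=(F-\rho\,\mathrm{OPT})^+$. One round of BEST reduces $\Phi$ to at most $(1-\frac1{\mu n})\Phi$. One round of RANDOM does so in expectation. The same holds for $F_p$ and its gains.

*Proof.* The best move of $i$ decreases $\Phi$ by $\min\{\Phi,g_i\}$. The average of these decreases over $i$ is at least $\min\{\Phi,G\}/n\ge\Phi/(\mu n)$, and the largest is at least the average. ∎

*Proof of Theorem 3.* Scale so that $\mathrm{OPT}=1$. By Proposition 9, Fact 12 applies with $\rho=4-\delta$ and $\mu=3$. Initially $\Phi\le n$ by Fact 11. After $k$ rounds,

$$\mathbb E\Phi\le ne^{-k/(3n)}\le\frac1{64n^2}\le\frac{\delta}{8n}.$$

For BEST this bound is deterministic. For RANDOM it gives the claimed expectation, and Markov's inequality gives $\Pr[\Phi>\delta/8]\le1/n$.

To find the best move of an element, slide it through all $n$ positions. As observed in [6], each step changes only two terms of (1), so this takes $O(n)$ time. A round therefore takes $O(n)$ time with RANDOM and $O(n^2)$ time with BEST. ∎

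### 3.3 Proof of Theorem 4: all $L_p$ norms

*Proof of Theorem 4.* Use the notation of Section 3.1, now with $1,\dots,n$ optimal for $F_p$ and with $g_i$ the gain for $F_q$. Observation 5, (3) and (5) still hold, since they do not use optimality. Put $\phi(s)=s^q$, $t_j=c(L_j)$ and $v_j=u(L_j)-u(L_{j-1})$.

Bounding $F_q(\tilde\pi)=\int_0^\infty\phi'(s)\tilde R(s)\,ds$ by (5), we find that for every $a\ge0$,

$$\begin{aligned}\int_a^\infty\phi'(s+c_i)\,u(i\mid L(s))\,ds
&\le g_i+\bigl(\phi(a+c_i)-\phi(a)\bigr)R(a)+\int_a^\infty\bigl(\phi'(s+c_i)-\phi'(s)\bigr)R(s)\,ds\\
&=g_i+\sum_{j:t_j>a}v_j\bigl(\phi(t_j+c_i)-\phi(t_j)\bigr)\\
&\le g_i+c_i\sum_{j:t_j>a}v_j\,\phi'(t_j+c_i).\end{aligned}\tag{9}$$

The equality uses $R(s)=\sum_{j:t_j>s}v_j$, and the last step uses the convexity of $\phi$.

Let $\lambda=p+1$ and

$$W_i(a)=y_i(a/\lambda)\,\frac{pa^{p-1}}{\phi'(a+c_i)}=\frac pq\,y_i(a/\lambda)\,a^{p-q}\left(\frac a{a+c_i}\right)^{q-1}.$$

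This function is continuous and non-decreasing, and $W_i(0)=0$. Integrate (9) against $dW_i(a)$ over $[0,\tau_n]$ and exchange the order of integration:

$$\int_0^\infty ps^{p-1}y_i(s/\lambda)\,u(i\mid L(s))\,ds\le W_i(\tau_n)g_i+c_i\sum_jv_j\,pt_j^{p-1}y_i(t_j/\lambda).$$

Now sum over $i$. By Observation 5 and $P\le R^*$, the left side is at least $F_p(\pi)-\lambda^p\mathrm{OPT}_p$. By (3), $\sum_ic_iy_i(t)\le t$, so the last terms sum to at most $(p/\lambda)F_p(\pi)$. Rearranging,

$$F_p(\pi)\le(p+1)^{p+1}\mathrm{OPT}_p+(p+1)\sum_iW_i(\tau_n)g_i.$$

If all gains vanish, this is the first claim. If $q=p$, then $W_i\le1$, so Fact 12 applies with $\rho=(p+1)^{p+1}$ and $\mu=p+1$. Together with Fact 11, this proves the second claim. ∎

## 4 Lower Bounds

We show that the gains over 4 in Theorem 2 have the right order in $n$, both for arbitrary costs and for unit costs.

**Theorem 13.** For every $n\ge5$ there is an instance with a weighted coverage utility, and a permutation that is both greedy and locally optimal, whose ratio is at least $4-O(n^{-2/3})$.

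**Theorem 14.** The following hold for unit costs and all sufficiently large $n$.

1. Some instance has a permutation of ratio at least $4-O(1/\log^2n)$ that cannot be improved by relocating up to $\sqrt n$ elements simultaneously.
2. Every randomized algorithm making at most $2^{\sqrt n}$ value queries has expected ratio at least $4-O(1/\log^2n)$ on some instance.

Both constructions use the following numbers. The calculation is in Appendix A.

**Lemma 15.** Let $N\ge2$, $\eta=N^{-2/3}$, $x=1-\eta$, and $r_i=x^{2i}$ for $i\in[N]$. There are $k_1,\dots,k_N\in[1,Nx^{-N}]$ such that

$$A=\sum_{i,h\in[N]}k_ik_h\,r_{\max\{i,h\}}\bigl(1+(1-x^2)(h-i)^+\bigr)\quad\text{and}\quad B=\sum_{i\le h}k_ik_hr_h$$

satisfy $A\ge(4-100\eta)B$.

### 4.1 Proof of Theorem 13: arbitrary costs

The instance consists of two crossing partitions of a ground set, in the spirit of the known tight examples for greedy [2, 3].

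*Proof of Theorem 13.* Apply Lemma 15 with $N=\lfloor(n-1)/2\rfloor$. Put $r_{N+1}=0$ and $K_j=k_1+\dots+k_j$. The ground elements are the pairs $(i,j)$ with $1\le i\le j\le N$, and $(i,j)$ has weight $k_i(r_j-r_{j+1})$. The $n$ sets are as follows.

- *Column* $i$ contains the pairs with first coordinate $i$. It has weight $k_ir_i$ and cost $k_i$.
- *Row* $j$ contains the pairs with second coordinate $j$. It has weight $K_j(r_j-r_{j+1})$ and cost $K_j(1-r_{j+1}/r_j)$.
- The remaining one or two sets are empty. Each costs as much as the most expensive row.

Starting with the columns in order gives objective $B$, so $\mathrm{OPT}\le B$.

Let $\pi$ list the rows in order, then the empty sets, then the columns. Just before row $j$, column $h$ has uncovered weight $k_hr_{\max\{h,j\}}$. At that point row $j$ has utility-to-cost ratio $r_j$, and no set has a larger ratio. The rows cover everything, so $\pi$ is greedy. Its objective is

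$$F(\pi)=\sum_{i,h}k_ik_h\sum_{j=i}^N(1-r_{j+1}/r_j)\,r_{\max\{h,j\}}.$$

In the inner sum, the terms with $j\ge\max\{i,h\}$ telescope to $r_{\max\{i,h\}}$. Each of the other $(h-i)^+$ terms equals $(1-x^2)r_h$. Hence $F(\pi)=A$, and the ratio is at least $4-100N^{-2/3}$.

It remains to check local optimality. Moving an empty set cannot help. Moving a column to a position after all the rows changes nothing. Moving column $i$ directly before a row that starts at time $a$ changes the objective by exactly

$$k_iR(a)-\int_a^\infty u(i\mid L(s))\,ds,$$

which is non-negative by Corollary 10.

The rows are disjoint and sorted by decreasing weight-to-cost ratio. By Smith's rule [10], this order is optimal among orders of the rows. Finally, suppose a row is moved past an empty set. Its pairs are then covered no earlier than the total cost of all the rows. This is no better than making it the last row, which we have just excluded as an improvement. ∎

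### 4.2 Proof of Theorem 14: unit costs

We combine instances at different scales, as in the hardness proof of [3]. At each scale we hide a good set, following the method of Nemhauser and Wolsey [9].

*Proof of Theorem 14.* Apply Lemma 15 with $N=\lfloor((\ln n)/10)^3\rfloor$. Then $\eta=\Theta(1/\log^2n)$ and $x^{-N}\le e^{2\eta N}\le n^{1/5}$. Let $\ell=\lceil\sqrt n\rceil$, and multiply every $k_i$ by $\ell/\eta$. From now on $A$ and $B$ refer to the scaled numbers; their ratio is unchanged.

Set $m_i=\lceil k_i\rceil+1$ and $\lambda_i=1-1/m_i$. For large $n$,

$$m_i+\ell\le(1+2\eta)k_i\le n^{0.7+o(1)},\qquad\lambda_i\ge e^{-1/k_i},\qquad 1/n\le\eta^2r_N.\tag{10}$$

**The utilities.** Partition $[n]$ into sets $V_1,\dots,V_N$, each of size at least $\lfloor n/N\rfloor$. Let $Z=(Z_1,\dots,Z_N)$, where $Z_i\subseteq V_i$ has size $m_i+\ell$. Define

$$\chi_i(a)=\lambda_i^{\min\{a,\ell\}}\left(1-\frac{(a-\ell)^+}{m_i}\right),\qquad f_i(S)=\chi_i(|S\cap Z_i|)\,\lambda_i^{|S\cap(V_i\setminus Z_i)|},$$

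and

$$u_Z(S)=\sum_ik_ir_i\min\Bigl\{1-\tfrac1n,\,1-f_i(S)\Bigr\},\qquad u_0(S)=\sum_ik_ir_i\min\Bigl\{1-\tfrac1n,\,1-\lambda_i^{|S\cap V_i|}\Bigr\}.$$

The decrements $\chi_i(a)-\chi_i(a+1)=\lambda_i^{\min\{a,\ell\}}/m_i$ are positive and non-increasing. Adding an element decreases $f_i(S)$ by a decrement of one factor times the other factor. Both quantities are non-negative and non-increasing in $S$. Thus $1-f_i$ is monotone and submodular. Truncation and addition preserve these properties, so $u_Z$ is a valid utility. The same argument applies to $u_0$.

Write $F^Z$ and $F^0$ for the corresponding objectives. Selecting $Z_i$ brings the $i$th term of $u_Z$ to its maximum. Starting with $Z_1,\dots,Z_N$ in order and using (10), we get

$$\min_\pi F^Z(\pi)\le(1+2\eta)B.\tag{11}$$

**Every permutation is expensive for $u_0$.** For $y\in[\eta r_N,r_1]$, let $\sigma(y)=\sum_ik_i(\ln(r_i/y))^+$. The function $s\mapsto k_ir_ie^{-s/k_i}+ys$ is minimized over $s\ge0$ at $s=k_i(\ln(r_i/y))^+$. Summing over $i$ shows that whenever $s_i\ge0$ and $\sum_is_i\le\sigma(y)$,

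$$\sum_ik_ir_ie^{-s_i/k_i}\ge\sum_ik_i\min\{r_i,y\}.$$

Fix any $\pi$ and take $s_i=|L(\sigma(y))\cap V_i|$. By (10), the residual of $\pi$ for $u_0$ satisfies

$$R(\sigma(y))\ge\sum_hk_h\left(\min\{r_h,y\}-\frac{r_h}n\right)\ge(1-\eta)\sum_hk_h\min\{r_h,y\}.$$

Outside finitely many points, $-\sigma'(y)=\sum_{i:r_i>y}k_i/y$. Substituting $s=\sigma(y)$ in $\int R(s)\,ds$ gives

$$F^0(\pi)\ge(1-\eta)\sum_{i,h}k_ik_h\int_{\eta r_N}^{r_i}\frac{\min\{r_h,y\}}y\,dy.$$

The integral equals $r_{\max\{i,h\}}\bigl(1+(h-i)^+\ln(x^{-2})\bigr)-\eta r_N$. Since $\ln(x^{-2})\ge1-x^2$ and $r_N\le r_{\max\{i,h\}}$, we conclude that

$$F^0(\pi)\ge(1-\eta)^2A.\tag{12}$$

Call a set $S$ *revealing* if, for some $i$, both $|S\cap V_i|<m_i\ln n$ and $|S\cap Z_i|>\ell$. If $S$ is not revealing, then $u_Z(S)=u_0(S)$. Indeed, Bernoulli's inequality gives $f_i(S)\le\lambda_i^{|S\cap V_i|}$, with equality when $|S\cap Z_i|\le\ell$. When $|S\cap V_i|\ge m_i\ln n$, both quantities are at most $1/n$.

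By (11) and (12), any permutation with no revealing prefix therefore has ratio at least

$$\frac{(1-\eta)^2(4-100\eta)}{1+2\eta}=4-O(1/\log^2n)\tag{13}$$

for $u_Z$.

**Part 1.** Let $\pi$ minimize $F^0$, and let $Z_i$ consist of the last $m_i+\ell$ elements of $V_i$ in $\pi$. Obtain $\pi'$ by relocating at most $\ell$ elements. A prefix of $\pi'$ with more than $\ell$ elements of $Z_i$ contains an unmoved element of $Z_i$. It therefore contains all unmoved elements of $V_i\setminus Z_i$, of which there are at least $|V_i|-m_i-2\ell\ge m_i\ln n$.

So no prefix of $\pi'$ is revealing, and the same holds for $\pi$. Hence

$$F^Z(\pi')=F^0(\pi')\ge F^0(\pi)=F^Z(\pi),$$

and the ratio of $\pi$ is at least (13).

**Part 2.** Choose each $Z_i$ uniformly at random. For a fixed set $S$, take a union bound over $i$ and over the $\ell$-element subsets of $S\cap V_i$. The probability that $S$ is revealing is at most

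$$\sum_i\left(\frac{e\,m_i\ln n}{\ell}\cdot\frac{m_i+\ell}{|V_i|}\right)^{\ell}\le N4^{-\ell},$$

because each base is at most $n^{-0.1+o(1)}$ by (10).

Fix the algorithm's random bits and run it on $u_0$. Its queries and the non-empty prefixes of its output form at most $2^{\sqrt n}+n$ sets, none depending on $Z$. With probability at least $1-(2^{\sqrt n}+n)N4^{-\ell}\ge1-\eta$, none of them is revealing. In that case the algorithm receives the same answers on $u_Z$ and returns the same permutation, whose ratio is at least (13).

The expected ratio over $Z$ and the random bits is thus at least $4-O(\eta)$. Some fixed $Z$ attains this bound. ∎

## A Appendix: Proof of Lemma 15

Let $z_i=\min\{i,N+1-i\}$ for $i\in[N]$, and let $z_i=0$ for all other integers. Take $k_i=x^{-i}z_i$, which lies in $[1,Nx^{-N}]$. Write $\gamma_d=\sum_iz_iz_{i+d}$. Since $k_ik_hr_{\max\{i,h\}}=x^{|h-i|}z_iz_h$,

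$$B=\sum_{d\ge0}x^d\gamma_d,\qquad A=\gamma_0+\sum_{d\ge1}x^d\bigl(2+(1-x^2)d\bigr)\gamma_d.$$

Cauchy–Schwarz gives $\gamma_d\le\gamma_0$, so $B\le\gamma_0/\eta$.

We next bound $\gamma_d$ from below. The sum $\gamma_0$ equals $N(N+1)(N+2)/12$ for even $N$, and $(N+1)((N+1)^2+2)/12$ for odd $N$. In both cases $\gamma_0\ge N^2(N+1)/12$. Also $\sum_i(z_{i+1}-z_i)^2\le N+1$. By the triangle inequality in $\ell_2(\mathbb Z)$,

$$\gamma_0-\gamma_d=\frac12\sum_i(z_{i+d}-z_i)^2\le\frac{d^2(N+1)}2\le\frac{6d^2}{N^2}\gamma_0.$$

Summing the geometric series and its derivative gives

$$1+\sum_{d\ge1}x^d\bigl(2+(1-x^2)d\bigr)=\frac{(1+x)^2}{\eta}.$$

Moreover, $\sum_dd^2x^d\le2/\eta^3$, $\sum_dd^3x^d\le6/\eta^4$ and $1-x^2\le2\eta$. Hence

$$\sum_{d\ge1}x^d\bigl(2+(1-x^2)d\bigr)d^2\le\frac{16}{\eta^3}.$$

Combining these estimates and using $N^{-2}=\eta^3$,

$$A\ge\frac{\gamma_0}\eta\left((2-\eta)^2-\frac{96}{N^2\eta^2}\right)\ge\frac{\gamma_0}\eta\,(4-100\eta).$$

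If $4-100\eta\ge0$, the right side is at least $(4-100\eta)B$. Otherwise the lemma holds because $A$ and $B$ are positive. ∎
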